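\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{{\mathcal{X}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\Min}{minimize}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{How Far Delays Can Move the Limit of the\\ Proximal Incremental Aggregated Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the quadratic growth condition, the proximal incremental aggregated gradient (PIAG) method converges linearly even if there are many minimizers. Which minimizer it returns then depends on the delays, and we ask how large this dependence can be. For delays at most $\tau$ and step size $\alpha\le 1/(L(\tau+1)^2)$, we prove that the PIAG iterates never differ from the undelayed iterates by more than $\sqrt{\lfloor(\tau+1)^2/4\rfloor}$ times \textsl{the length of the first step}. The condition number, the dimension and the distance to the minimizers play no role. The constant is exact for every $\tau$, already for the limit points of a smooth problem in the plane with quadratic growth. A bound linear in $\tau$ persists for all $\alpha<2/(L(2\tau+1))$. The proof compares exponential averages of the future iterates of the two methods.
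\end{abstract}

\section{Introduction}
Many tasks in learning, signal processing and distributed computation lead to the composite model
\begin{equation}\label{main}
\Min_{x\in\RR^d}\ \Phi(x)\triangleq F(x)+h(x),\qquad F(x)=\sum_{n=1}^N f_n(x),
\end{equation}
with smooth convex components $f_n$ and a convex regularizer $h$. Write $\prox_{\alpha h}(z)$ for the minimizer of $h(x)+\frac1{2\alpha}\|x-z\|^2$. The forward-backward splitting (FBS) method with step size $\alpha>0$ is
\begin{equation}\label{fbs}
y_{k+1}=\prox_{\alpha h}\big(y_k-\alpha\nabla F(y_k)\big).
\end{equation}
It needs $N$ fresh gradients in every iteration. The proximal incremental aggregated gradient (PIAG) method reuses stored gradients instead:
\begin{equation}\label{piag}
x_{k+1}=\prox_{\alpha h}(x_k-\alpha g_k),\qquad g_k=\sum_{n=1}^N\nabla f_n(x_{k-\tau_k^n}).
\end{equation}
The delays $\tau_k^n\le\tau$ come from the order of the data or from the timing of the workers, and they may change from one run to the next.

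If $\Phi$ is strongly convex, then all convergent runs have the same limit. Zhang \cite{Zhang} showed that linear convergence only needs quadratic growth, which allows a whole convex set of minimizers. In this setting the delays affect the output of the method as well as its speed. This suggests the question studied in this paper: \textsl{how far can the minimizer returned by the PIAG method be from the one returned by the FBS method?}

\subsection{Related work}
Linear rates for the PIAG method were obtained under strong convexity in \cite{Vanli,Aytekin} and under quadratic growth in \cite{Zhang}. The step sizes in \cite{Zhang} are at most $1/(L(\tau+1)^2)$, where $L$ is the sum of the smoothness constants of the components. Work \cite{Sun} enlarged the range to $\alpha<2/(L(2\tau+1))$. Work \cite{FJ} proved the complexity $O(\eta\tau\log(1/\epsilon))$ under quadratic growth, where $\eta$ is the condition number. These results compare one run with the solution set, and do not say where in that set the run ends. Work \cite{Giladi} studied which minima are linearly stable under delays. This local question does not separate the minimizers here, since our step sizes are in the convergent range. Work \cite{Ahn} studied the deviation between two runs caused by inexact or stochastic oracles and by inexact initialization.

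The closest results in spirit are the error estimates of \cite{Rulla,NSV} for the implicit Euler discretization of a convex gradient flow. They bound the error, uniformly in time, by the step size times the initial slope, and they involve no delays. We are not aware of an earlier bound of this kind for the PIAG method.

\subsection{Main contribution}
Let $R=\|x_1-x_0\|$. For all step sizes allowed in \cite{Zhang}, we show that the worst-case value of $\|x_\infty-y_\infty\|/R$ is exactly $\sqrt{\lfloor(\tau+1)^2/4\rfloor}$, and that the same number bounds $\|x_k-y_k\|/R$ for all $k$; see Theorems 1 and 3. For the whole range of \cite{Sun}, we give a bound that is linear in $\tau$ and free of the condition number; see Theorem 2.

The existing tools lose a power of $\eta$. Treating staleness as a gradient error gives $\alpha L\tau$ times the length of the trajectory, which can be of order $\eta\tau R$. Applying \cite[Lemma 2]{Zhang} to both runs gives a bound of order $\alpha\tau\sqrt{L(\Phi(x_0)-\Phi^*)}$, which can be of order $\sqrt\eta\,\tau R$. Both estimates charge the largest curvature $L$ to every step. We instead bound the total curvature that a run actually meets in terms of its first step.

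Two ideas are borrowed. Testing the subgradient inequality of each trajectory against the other one comes from \cite{Rulla,NSV}. Pairing subgradients with exponentially averaged iterates is an instance of the Zames--Falb multipliers \cite{ZF}, which were brought into optimization by \cite{LRP}.

\section{Assumptions}
The upper bounds use the following standard assumptions.
\begin{itemize}
\item[A1.] Every $f_n$ is convex and $\nabla f_n$ is $L_n$-Lipschitz, with $L_n>0$. We set $L=\sum_nL_n$.
\item[A2.] The function $h:\RR^d\to(-\infty,\infty]$ is proper, closed and convex.
\item[A3.] For some integer $\tau\ge1$, all delays satisfy $\tau_k^n\in\{0,1,\dots,\min(k,\tau)\}$. They are otherwise arbitrary.
\end{itemize}
Let $\cX$ be the set of minimizers of $\Phi$, and $\Phi^*$ the minimal value. Our worst-case examples also satisfy the quadratic growth condition, with condition number $\eta=L/\beta$.
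\begin{itemize}
\item[A4.] The set $\cX$ is nonempty, and $\Phi(x)-\Phi^*\ge\frac\beta2\dist^2(x,\cX)$ for some $\beta>0$ and all $x$.
\end{itemize}
Let $D_n(x,y)=f_n(x)-f_n(y)-\ip{\nabla f_n(y)}{x-y}$. We will often use two consequences of A1 \cite[Theorem 2.1.5]{Nesterov}: with $\gamma=\nabla f_n(x)-\nabla f_n(y)$,
\begin{equation}\label{coco}
D_n(x,y)\ge\frac{\|\gamma\|^2}{2L_n},\qquad \ip{\gamma}{x-y}\ge\frac{\|\gamma\|^2}{L_n}.
\end{equation}

\section{Main results}
From now on, $\{x_k\}$ and $\{y_k\}$ are generated by \eqref{piag} and \eqref{fbs} with the same step size and with $x_0=y_0$. Thus $x_1=y_1$. We put
$$\delta_k=x_k-y_k,\qquad R=\|x_1-x_0\|,\qquad \kappa=\Big\lfloor\frac{(\tau+1)^2}{4}\Big\rfloor .$$
Replacing $(f_n,h)$ by $(\alpha f_n,\alpha h)$ reduces everything to $\alpha=1$. We use this normalization in the two lemmas below and in all proofs.

The lemmas concern averaged trajectories. Fix a horizon $K\ge1$ and a number $s>0$, and let $\sigma=s+\frac12$ and $\mu=s(s+1)$. Starting from $v_K=0$ and $\bar x_K=x_K$, define for $0\le k<K$
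$$d_k=x_{k+1}-x_k,\qquad v_k=\frac{d_k+sv_{k+1}}{s+1},\qquad b_k=v_k-v_{k+1},\qquad \bar x_k=x_k+sv_k .$$
Then
\begin{equation}\label{ids}
d_k=v_k+sb_k=v_{k+1}+(s+1)b_k,\qquad \bar x_{k+1}-\bar x_k=v_k,\qquad (s+1)\bar x_k=x_k+s\bar x_{k+1}.
\end{equation}
In particular, $\bar x_k$ is a convex combination of $x_k,\dots,x_K$. The same quantities for $\{y_k\}$ are denoted by $d'_k,v'_k,b'_k,\bar y_k$, and a prime will always refer to the FBS method. Let
$$\bar\delta_k=\bar x_k-\bar y_k,\quad w_k=v_k-v'_k,\quad B^2=\sum_k\|b_k\|^2,\quad B'^2=\sum_k\|b'_k\|^2,\quad W^2=\sum_k\|w_k\|^2 .$$
Sums over $k$ or $l$ without limits run from $0$ to $K-1$, and $b_k,b_k',w_k$ are zero outside this range. For the $n$th component we write, suppressing the index $n$,
$$i_k=k-\tau_k^n,\qquad \gamma_k=\nabla f_n(x_{k+1})-\nabla f_n(x_k),\qquad e_k=\nabla f_n(x_k)-\nabla f_n(x_{i_k}),$$
and we define
$$A_n=\sum_k\big[\ip{\gamma_k}{v_{k+1}}-\ip{e_k}{b_k}\big],\quad A_n'=\sum_k\ip{\gamma'_k}{v'_{k+1}},\quad
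G_n=\sum_k\ip{\nabla f_n(y_k)-\nabla f_n(x_{i_k})}{\bar\delta_{k+1}}.$$

The first lemma eliminates the non-smooth term.
\begin{lemma}
Under A1--A3, for every $K\ge1$ and $s>0$,
\begin{align}
\sigma B^2+\sum_nA_n&\le\tfrac12R^2,\label{one}\\
\tfrac12\|\delta_K\|^2+\sigma(W^2+\mu B^2+\mu B'^2)&\le\mu R^2+\sum_n(G_n-\mu A_n-\mu A'_n).\label{two}
\end{align}
\end{lemma}

The second lemma controls the effect of the delays on a single component.
\begin{lemma}
Under A1--A3, choose $s$ so that $\mu=\kappa/2$. Then, for every $n$,
$$G_n-\mu A_n-\mu A_n'\le L_n(\tau+1)^2\,\sigma(W^2+\mu B^2+\mu B'^2).$$
\end{lemma}

Together they give our main theorem.
\begin{theorem}
Let A1--A3 hold and let $\alpha\le\frac1{L(\tau+1)^2}$. Then, for all $k\ge0$,
\begin{equation}\label{result1}
\|x_k-y_k\|\le\sqrt\kappa\,\|x_1-x_0\|\le\frac{\tau+1}2\,\|x_1-x_0\|.
\end{equation}
\end{theorem}

The next theorem covers larger step sizes.
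\begin{theorem}
Let A1--A3 hold and let $\varepsilon\triangleq\alpha L(\tau+\frac12)<1$. Then, for all $k\ge0$,
\begin{equation}\label{result2}
\|x_k-y_k\|\le\frac{\tau+1}{\sqrt{1-\sqrt\varepsilon}}\,\|x_1-x_0\|.
\end{equation}
Moreover, there is an absolute constant $C_0$ such that, if $\varepsilon\le\frac12$, then
\begin{equation}\label{result3}
\|x_k-y_k\|\le(1+C_0\varepsilon)\sqrt\kappa\,\|x_1-x_0\|.
\end{equation}
If $\cX\ne\emptyset$, then for every $\varepsilon<1$ the two sequences converge to points $x_\infty,y_\infty\in\cX$.
\end{theorem}

Thus all three bounds pass to the limit points. The last theorem shows that no choice of step size can lower the constant $\sqrt\kappa$.
\begin{theorem}
Let $\tau\ge1$, $\alpha,L>0$ and $0<\rho<\sqrt\kappa$. There exist a starting point and a problem in $\RR^2$ with $N=1$ and $h=0$, satisfying A1--A4 with the delays $\tau^1_k=\min(k,\tau)$, such that both methods converge and
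$$\|x_\infty-y_\infty\|>\rho\,\|x_1-x_0\|.$$
\end{theorem}

We add four comments.
\begin{itemize}
\item The step sizes of \cite[Theorem 1]{Zhang} satisfy $1+\alpha\beta\le(1+\frac{\beta}{L(\tau+1)})^{1/(\tau+1)}$. By Bernoulli's inequality, Theorem 1 covers all of them.

\item The radius in \eqref{result1} is known after one iteration. For $h=0$ it equals $\alpha\sqrt\kappa\,\|\nabla F(x_0)\|$. It can also be made small in advance: if the PIAG method is started from $y_M$ after $M$ synchronous iterations, then every delay pattern leads to within $\sqrt\kappa\,\|y_{M+1}-y_M\|$ of $y_\infty$.

\item Convexity of the sum $F$ cannot replace convexity of the components. Write $x=(u,z)\in\RR^2$ and take $f_1=\frac\beta2u^2+uz$, $f_2=-uz$, $h=0$, $x_0=(1,0)$, $\tau_k^1=\min(k,\tau)$ and $\tau_k^2=0$. Then A4 holds, we may take $L=2+\beta$, and $y_k\to0$ for $\alpha\beta<2$. Summing the updates gives $z_k=-\alpha(\tau-\sum_{j=1}^\tau u_{k-j})$ for $k\ge\tau$. Hence $\limsup\|x_k-y_k\|\ge\alpha\tau/(1+\alpha\tau)$, while $R=\alpha\beta$ tends to zero with $\beta$.

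\item By the triangle inequality, two PIAG runs differ by at most twice the above bounds. We do not determine the exact constant for two delayed runs, or for step sizes beyond those of Theorem 1.
\end{itemize}

\section{Proofs}
By the $2$-norm of a sequence we mean the square root of the sum of its squared norms. We repeatedly use Minkowski's inequality in the following form: the sequence $l\mapsto\sum_j|c_j|\,\|b_{l+j}\|$ has $2$-norm at most $B\sum_j|c_j|$, and likewise for $b'$ and $w$.

\subsection{Proof of Lemma 1}
\textbf{Part 1.} By \eqref{piag}, $p_{k+1}\triangleq-d_k-g_k\in\partial h(x_{k+1})$. For $k\ge1$, the point $\bar x_k=x_k+sv_k$ lies in the domain of $h$. Thus
$$S\triangleq\sum_{k=1}^K\big[h(\bar x_k)-h(x_k)-s\ip{p_k}{v_k}\big]$$
is finite and nonnegative, and its last term is zero. By \eqref{ids} and convexity, $h(\bar x_k)-h(x_k)\le s[h(\bar x_{k+1})-h(\bar x_k)]$ for $1\le k<K$. These bounds sum to $s[h(x_K)-h(\bar x_1)]$, and the subgradient inequality gives
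$$h(x_K)-h(\bar x_1)\le\sum_{k=1}^{K-1}\ip{p_{k+1}}{d_k}-s\ip{p_1}{v_1}.$$
Substituting $d_k=(s+1)v_k-sv_{k+1}$ and $v_K=0$, we obtain
$$S\le\mu\sum_{k=1}^{K-1}\ip{p_{k+1}-p_k}{v_k}.$$
We now sum by parts. First,
$$\sum_{k=1}^{K-1}\ip{d_k-d_{k-1}}{v_k}=\sum_k\ip{v_k+sb_k}{b_k}-\ip{d_0}{v_0}=\sigma B^2+\tfrac12\|v_0\|^2-\ip{d_0}{v_0}\ge\sigma B^2-\tfrac12R^2 .$$
Second, the $n$th component contributes $\gamma_{k-1}-e_k+e_{k-1}$ to $g_k-g_{k-1}$, and $e_0=0$. Hence $\sum_{k=1}^{K-1}\ip{g_k-g_{k-1}}{v_k}=\sum_nA_n$. Therefore
\begin{equation}\label{S}
0\le S\le\mu\Big(\tfrac12R^2-\sigma B^2-\sum_nA_n\Big),
\end{equation}
which proves \eqref{one}. The FBS method is the case of zero delays, so \eqref{S} also holds with primes.

\textbf{Part 2.} For $1\le k\le K$, the subgradient inequalities at $x_k$ and $y_k$ give
$$\ip{p_k}{\bar\delta_k}\ge s\ip{p_k}{v_k}+h(x_k)-h(\bar y_k),\qquad -\ip{p'_k}{\bar\delta_k}\ge s\ip{p'_k}{v'_k}+h(y_k)-h(\bar x_k).$$
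Adding them yields $\sum_{k=1}^K\ip{p_k-p'_k}{\bar\delta_k}\ge-S-S'$, that is,
$$\sum_k\ip{\delta_{k+1}-\delta_k}{\bar\delta_{k+1}}\le S+S'+\sum_nG_n .$$
We have $\delta_0=0$, $\bar\delta_K=\delta_K$, $\bar\delta_{k+1}-\bar\delta_k=w_k$ and $\delta_k=\bar\delta_k-sw_k$. So the left-hand side equals
$$\|\delta_K\|^2-\sum_k\ip{\bar\delta_k-sw_k}{w_k}=\tfrac12\|\delta_K\|^2+\tfrac12\|\bar\delta_0\|^2+\sigma W^2 .$$
Bounding $S$ and $S'$ by \eqref{S} proves \eqref{two}.

\subsection{Proof of Lemma 2}
We compare the two runs at the middle of the delay window. Let $r=(\tau+1)/2$. Split $\tau=a+c$, where $(a,c)$ is either $(\lfloor\tau/2\rfloor,\lceil\tau/2\rceil)$ or the reversed pair, and let $\avg$ denote the mean over these two choices. Then $a,c\le r$, and
\begin{equation}\label{facts}
\avg a=r-\tfrac12,\qquad \avg\sum_{t=1}^at=\mu\le\tfrac12r^2,\qquad \sigma=\sqrt{\mu+\tfrac14}\ge0.7\,r .
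\end{equation}
The quantity $\avg\sum_{t=1}^at^2$ equals $\frac23r\mu$ for even $\tau$ and $\frac16r(2r^2+1)$ for odd $\tau$. Also, $\sigma^2-\frac12r^2$ equals $\frac18$ for even $\tau$ and $\frac14$ for odd $\tau$. It follows that
\begin{equation}\label{facts2}
\avg\sum_{t=1}^at^2\le\tfrac34r\mu\quad\text{and}\quad\sigma\le0.75\,r\qquad\text{if }\tau\ge2 .
\end{equation}
The same relations hold with $c$ in place of $a$.

\textbf{Part 1.} Fix $(a,c)$. For each $k$, let $i=i_k$, $m=m_k=\max(i_k,k-c)$, and
$$\zeta_k=\bar\delta_{k+1}-\delta_m=sw_m+\sum_{j=m}^kw_j .$$
Put $\zeta_k^0=\zeta_k$ if $m>i$, in which case $m=k-c$, and put $\zeta_k^0=0$ if $m=i$. The definition of $D_n$ gives the identity
$$\ip{\nabla f_n(y_k)-\nabla f_n(x_i)}{\delta_m}=D_n(x_m,x_i)+D_n(y_m,y_k)-D_n(y_m,x_i)-D_n(x_m,y_k).$$
By \eqref{coco} and Young's inequality,
$$\ip{\nabla f_n(y_k)-\nabla f_n(x_i)}{\zeta_k}\le\frac{L_n}2\|\zeta_k\|^2+
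\begin{cases}D_n(x_m,y_k),&m=i,\\ D_n(y_m,x_i)+\sum_{l=m}^{k-1}\ip{\gamma'_l}{\zeta_k},&m>i.\end{cases}$$
Moreover, for any $i\le m\le k$, telescoping in the second argument of $D_n$ gives
\begin{align}
D_n(x_m,x_i)&=\sum_{l=i}^{m-1}\big[\ip{\gamma_l}{x_m-x_l}-D_n(x_l,x_{l+1})\big],\label{tele}\\
D_n(y_m,y_k)&=\sum_{l=m}^{k-1}\big[\ip{\gamma'_l}{y_{l+1}-y_m}-D_n(y_{l+1},y_l)\big].\nonumber
\end{align}
Combining these relations with \eqref{coco} and summing over $k$, we obtain
\begin{equation}\label{split}
G_n\le X+Y+\frac{L_n}2\sum_k\|\zeta_k\|^2,
\end{equation}
where
$$X=\sum_k\sum_{l=i_k}^{m_k-1}\Big[\ip{\gamma_l}{x_{m_k}-x_l}-\frac{\|\gamma_l\|^2}{2L_n}\Big],\qquad
Y=\sum_k\sum_{l=m_k}^{k-1}\Big[\ip{\gamma'_l}{y_{l+1}-y_{m_k}+\zeta^0_k}-\frac{\|\gamma'_l\|^2}{2L_n}\Big].$$

\textbf{Part 2.} We show that
\begin{equation}\label{Xbound}
\avg X-\mu A_n\le4r^2\sigma L_n\,\mu B^2 .
\end{equation}
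Let $\theta_l=\frac{2\mu}\tau\sum_{j=1}^\tau\|b_{l+j}\|$, which has $2$-norm at most $2\mu B$. Since $e_k=\sum_{l=i_k}^{k-1}\gamma_l$, \eqref{facts} implies
\begin{equation}\label{budget}
-\mu A_n\le\avg\sum_{t=1}^a\sum_l\big[\theta_l\|\gamma_l\|-t\ip{\gamma_l}{v_{l+1}}\big].
\end{equation}
Label each term of $X$ by the pair $(l,t)$ with $t=m_k-l\in\{1,\dots,a\}$. Such a term exists only if $m_k=k-c$, so each pair occurs at most once. By \eqref{ids},
\begin{equation}\label{xi}
x_{l+t}-x_l-tv_{l+1}=(s+1)b_l+\sum_{j=1}^{t-1}(s+1-t+j)b_{l+j}.
\end{equation}
Since $t\le r\le2(s+1)$, this vector has norm at most $\xi_{l,t}\triangleq(s+1)\sum_{j=0}^{t-1}\|b_{l+j}\|$. If $(l,t)$ occurs in $X$, then its terms in $X$ and in \eqref{budget} add up to at most
\begin{equation}\label{q1}
(\xi_{l,t}+\theta_l)\|\gamma_l\|-\frac{\|\gamma_l\|^2}{2L_n}\le\frac{L_n}2(\xi_{l,t}+\theta_l)^2 .
\end{equation}
If it does not occur, then by $v_{l+1}=d_l-(s+1)b_l$ and \eqref{coco}, its term in \eqref{budget} is at most
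\begin{equation}\label{q2}
\big(t(s+1)\|b_l\|+\theta_l\big)\|\gamma_l\|-\frac{t\|\gamma_l\|^2}{L_n}\le\frac{L_n}{4t}\big(t(s+1)\|b_l\|+\theta_l\big)^2 .
\end{equation}
For fixed $t$, the two sequences being squared have $2$-norm at most $(s+1)(t+2s)B$. For $t=1$, the bound in \eqref{q1} dominates the one in \eqref{q2}. For $t\ge2$, we add the two bounds. This gives
$$\avg X-\mu A_n\le\Lambda_1L_nB^2,\qquad \Lambda_1=(s+1)^2\avg\sum_{t=1}^a\omega_t(t+2s)^2,$$
with $\omega_1=\frac12$ and $\omega_t=\frac58$ for $t\ge2$.

If $\tau=1$, then $\mu=\frac12$, $\sigma=\frac{\sqrt3}2$ and $\Lambda_1=\frac34(s+1)^2<1.4<4r^2\sigma\mu$. If $\tau\ge2$, then \eqref{facts}, \eqref{facts2} and $s+1\le\frac{13}{12}r$ give
$$\Lambda_1\le\tfrac58\mu\big[\tfrac34r(s+1)^2+4\mu(\sigma+r)\big]\le\tfrac58(0.89+3.5)\mu r^3<2.8\,\mu r^3\le4r^2\sigma\mu .$$
This proves \eqref{Xbound}.

\textbf{Part 3.} We show that
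\begin{equation}\label{Ybound}
\avg\Big[Y+\frac{L_n}2\sum_k\|\zeta_k\|^2\Big]-\mu A_n'\le4r^2\sigma L_n(W^2+\mu B'^2).
\end{equation}
By \eqref{facts}, $\mu A'_n=\avg\sum_{t=1}^c\sum_lt\ip{\gamma'_l}{v'_{l+1}}$. Label each term of $Y$ by the pair $(l,t)$ with $t=l+1-k+c\in\{1,\dots,c\}$. Again each pair occurs at most once. Put $t_0=l+1-m_k\le t$ if the pair occurs, and $t_0=0$ otherwise. For a pair that occurs, \eqref{ids} gives
$$y_{l+1}-y_{m_k}-t_0v'_{l+1}=\sum_{j=0}^{t_0-1}(s+t_0-j)b'_{l-j},$$
whose norm is at most $\xi'_{l,t}\triangleq\sum_{j=0}^{t-1}(s+t-j)\|b'_{l-j}\|$. So the term of $Y$, minus $t_0\ip{\gamma'_l}{v'_{l+1}}$, is at most
\begin{equation}\label{q3}
(\xi'_{l,t}+\|\zeta_k^0\|)\|\gamma'_l\|-\frac{\|\gamma'_l\|^2}{2L_n}\le\frac{L_n}2(\xi'_{l,t}+\|\zeta^0_k\|)^2 .
\end{equation}
For fixed $t$, the sequence being squared has $2$-norm at most $t(\sigma+\frac t2)B'+(s+c+1)W$. For every pair, the remainder $-(t-t_0)\ip{\gamma'_l}{v'_{l+1}}$ is at most
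\begin{equation}\label{q4}
(t-t_0)\Big[(s+1)\|b'_l\|\,\|\gamma'_l\|-\frac{\|\gamma'_l\|^2}{L_n}\Big]\le\frac{tL_n}4(s+1)^2\|b'_l\|^2 .
\end{equation}
After summing and averaging, the remainders contribute at most $\frac{L_n}4(s+1)^2\mu B'^2$. Finally, $\|\zeta_k\|^2\le((s+1)^2+c)\sum_{j=k-c}^k\|w_j\|^2$, so that
$$\avg\sum_k\|\zeta_k\|^2\le\big[(s+1)^2(r+\tfrac12)+2\mu\big]W^2 .$$
The last bracket exceeds $\frac12(s+1)^2$, so it also covers the remainders. By the Cauchy--Schwarz inequality, the left-hand side of \eqref{Ybound} is at most $\frac12\Lambda_2L_n(W^2+\mu B'^2)$, where
$$\Lambda_2=\avg\sum_{t=1}^c\Big[\frac{t^2(\sigma+\frac t2)^2}\mu+(s+c+1)^2\Big]+(s+1)^2(r+\tfrac12)+2\mu .$$
It remains to check that $\Lambda_2\le8r^2\sigma$.

If $\tau=1$, then $c=1$ forces $m_k=i_k$ and $\zeta_k^0=0$, so the term $(s+c+1)^2$ can be omitted. What is left equals $\frac52(s+1)^2+1<5.7<4\sqrt3=8r^2\sigma$.

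If $\tau=2$, then $c=\mu=1$ and $\sigma=\frac{\sqrt5}2$. Thus $\Lambda_2=3(s+1)^2+(s+2)^2+2<16.8<9\sqrt5=8r^2\sigma$.

If $\tau\ge3$, let $\lambda=\sigma/r\in[0.7,0.75]$ and $u=1/(2r)\le\frac14$. By \eqref{facts} and \eqref{facts2},
$$\Lambda_2/r^3\le\tfrac34(\lambda+\tfrac12)^2+(1-u)(\lambda+1+u)^2+(1+u)(\lambda+u)^2+2u .$$
The right-hand side increases in $u$, because its second term has derivative $(\lambda+1+u)(1-\lambda-3u)\ge-1$. At $u=\frac14$ it is convex in $\lambda$, equals $5.56$ at $\lambda=0.7$, and is less than $5.93$ at $\lambda=0.75$. Hence it is at most $8\lambda$, and \eqref{Ybound} is proved.

Since $4r^2=(\tau+1)^2$, the lemma follows by averaging \eqref{split} and using \eqref{Xbound} and \eqref{Ybound}.

\subsection{Proof of Theorem 1}
Take $\mu=\kappa/2$ and sum the inequality of Lemma 2 over $n$. Since $L(\tau+1)^2\le1$, the sum on the right-hand side of \eqref{two} is at most $\sigma(W^2+\mu B^2+\mu B'^2)$. Hence $\|\delta_K\|^2\le2\mu R^2=\kappa R^2$ for every $K\ge1$.

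\subsection{Proof of Theorem 2}
In this proof we restore the component index and write $\gamma_k^n$.

\textbf{Part 1.} We first bound the total curvature along the trajectory,
$$C=\sum_k\ip{\nabla F(x_{k+1})-\nabla F(x_k)}{d_k}.$$
Let $\Gamma^2=\sum_k(\sum_n\|\gamma_k^n\|)^2$. By the Cauchy--Schwarz inequality and \eqref{coco}, $\Gamma^2\le LC$. Take $s=\tau$, so that $\varepsilon=L\sigma$. From $v_{k+1}=d_k-(\tau+1)b_k$ and $e_k=\sum_{l=i_k}^{k-1}\gamma_l^n$, we get $\sum_nA_n\ge C-2\sigma\Gamma B$. Then \eqref{one} implies
$$C+\sigma B^2-2\sqrt{\varepsilon\,C\,\sigma B^2}\le\tfrac12R^2 .$$
Completing the square in either variable yields
\begin{equation}\label{curv}
\max(C,\sigma B^2)\le M\triangleq\frac{R^2}{2(1-\varepsilon)},\qquad \sigma\Gamma B\le\sqrt\varepsilon\,M .
\end{equation}
The same argument gives $C'\le M$.

\textbf{Part 2.} Let $E_k=\sum_nD_n(x_{k+1},x_{k-\tau_k^n})$. Convexity of $h$ and of the components gives, for all $z$ in the domain of $h$,
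\begin{equation}\label{evi}
\Phi(x_{k+1})-\Phi(z)+\ip{d_k}{x_{k+1}-z}\le E_k .
\end{equation}
This is \cite[Lemma 2]{Zhang} with the error term left unestimated. By \eqref{tele}, $D_n(x_{k+1},x_{i_k})$ is at most the sum over $i_k\le l\le k$ of the nonnegative terms
$$t\ip{\gamma_l^n}{d_l}+\|\gamma_l^n\|\,\|x_{l+t}-x_l-td_l\|,\qquad t=k+1-l\le\tau+1 .$$
Identity \eqref{xi} holds for every $s$. With $s=\tau$ it gives $\|x_{l+t}-x_l-td_l\|\le(\tau+1)\sum_{j=1}^{t-1}(\|b_l\|+\|b_{l+j}\|)$. Summing over $n$, $l$ and $t$, and using \eqref{curv}, we obtain
$$\sum_kE_k\le\frac{(\tau+1)(\tau+2)}2C+\tau(\tau+1)^2\Gamma B\le(\tau+1)^2\big(\tfrac34+\sqrt\varepsilon\big)M .$$
For the FBS method, $\sum_kE_k'\le C'\le\frac14(\tau+1)^2M$. Now add \eqref{evi} at $z=y_{k+1}$ to its primed version at $z=x_{k+1}$. The function values cancel, and we are left with
$$\tfrac12\|\delta_{k+1}\|^2-\tfrac12\|\delta_k\|^2\le\ip{\delta_{k+1}-\delta_k}{\delta_{k+1}}\le E_k+E'_k .$$
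Thus $\|\delta_K\|^2\le2(\tau+1)^2(1+\sqrt\varepsilon)M$, which is \eqref{result2}.

Since $K$ is arbitrary, $\sum_{k\ge0}E_k<\infty$. Hence \eqref{evi} with $z\in\cX$ shows that $\|x_k-z\|$ converges and that $\Phi(x_k)\to\Phi^*$. The sequence therefore has a cluster point, which lies in $\cX$ because $\Phi$ is closed. Taking $z$ to be this point proves convergence. The same applies to $\{y_k\}$.

\textbf{Part 3.} To prove \eqref{result3}, take $\mu=\kappa/2$ again and let $U^2=W^2+\mu B^2+\mu B'^2$. All constants in the $O(\cdot)$ notation are absolute. We repeat the proof of Lemma 2 with two changes.

First, on the left-hand sides of \eqref{q1}, \eqref{q2}, \eqref{q3} and \eqref{q4}, we drop the negative quadratic terms. For each of the at most $r$ values of $t$, the sequences multiplying $\|\gamma_l^n\|$ and $\|\gamma_l'^{\,n}\|$ have $2$-norm $O(r^2B+r^2B'+rW)=O(rU)$. So these terms contribute $O(r^2U\Gamma_n)$, where $\Gamma_n^2=\sum_l(\|\gamma_l^n\|^2+\|\gamma_l'^{\,n}\|^2)$. The quantities $C$ and $C'$ do not depend on $s$. Thus Part 1 and $\varepsilon\le\frac12$ give $\sum_n\Gamma_n\le\sqrt{L(C+C')}\le\sqrt{2L}\,R$.

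Second, we write $\zeta_k=sw_{k+1}+\sum_{j=m_k}^k(w_j+sb_j-sb_j')$, which shows that $\sum_k\|\zeta_k\|^2=O(r^2U^2)$. Inequality \eqref{two} now becomes
$$\tfrac12\|\delta_K\|^2+\sigma U^2\le\mu R^2+O(r^2\sqrt L\,RU)+O(Lr^2U^2).$$
Recall that $\sigma\ge0.7r$ and $Lr\le\varepsilon$. The first error term is at most $\frac12\sigma U^2+O(\varepsilon r^2R^2)$. The second is at most $\frac12\sigma U^2$ once $\varepsilon$ is below an absolute constant $\varepsilon_0$. This proves \eqref{result3} for $\varepsilon\le\varepsilon_0$. For $\varepsilon_0<\varepsilon\le\frac12$, it follows from \eqref{result2} after enlarging $C_0$.

\subsection{Proof of Theorem 3}
The example is a smoothed polyhedral function. Both runs cross the same edges, but the delayed run changes its velocity later at each of them. We orient the edges so that these lags accumulate.

Fix $0<\ell\le\min(L/2,(\tau+1)^{-2})$. For a maximum $P$ of finitely many affine functions on $\RR^2$, called pieces, let $F_P(z)=\min_w\{P(w)+\frac\ell2\|z-w\|^2\}$. This Moreau envelope is convex, its gradient is $\ell$-Lipschitz, and
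\begin{equation}\label{moreau}
\nabla F_P(z)=g\iff g\in\partial P(z-g/\ell).
\end{equation}
Call a pair $(v,\delta)\in\RR^2\times\RR^2$ with $v\ne0$ \textsl{good} if there are such a function $P\ge0$ and sequences $\{x_k\},\{y_k\}$, indexed by all integers, with the following properties:
\begin{itemize}
\item one piece of $P$ has gradient $-v$, and all other pieces have strictly shorter gradients;
\item $x_{k+1}=x_k-\nabla F_P(x_{k-\tau})$ and $y_{k+1}=y_k-\nabla F_P(y_k)$ for all $k$;
\item $\nabla F_P(x_k)=\nabla F_P(y_k)=-v$ and $x_k-y_k=\delta$ for all sufficiently negative $k$;
\item as $k\to+\infty$, the sequences converge to limits at distance greater than $\rho$.
\end{itemize}
Parts 1--3 show that $((1,0),0)$ is good, and Part 4 deduces the theorem.

\textbf{Part 1.} A pair is good if the component of $\delta$ orthogonal to $v$ has norm greater than $\rho$. Indeed, take $P(z)=\max(0,-\ip vz)$, set $y_k=kv$ and $x_k=kv+\delta$ for very negative $k$, and continue by the recursions. From a sufficiently negative index on, each sequence is a PIAG run, so it converges by Theorem 2. All gradients are parallel to $v$, so the orthogonal component of $x_k-y_k$ never changes.

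\textbf{Part 2.} Let $p,q\ge1$ be integers with $p+q=\tau+1$, and let $u\ne0$ satisfy
\begin{equation}\label{move}
\|u\|^2/\ell\le\ip u{pv-\delta}\le\ip uv .
\end{equation}
We call the passage from $(v,\delta)$ to $(v^+,\delta^+)=(v-u,\delta+qu)$ a \textsl{move}. We claim that if $(v^+,\delta^+)$ is good, then so is $(v,\delta)$.

Since $\ell<1$, \eqref{move} implies $\ip u{v^+}>0$, and hence $\|v\|>\|v^+\|$. Let $P^+,\{x_k^+\},\{y_k^+\}$ belong to $(v^+,\delta^+)$, with the third property valid for $k\le k_0$. Let $\varphi^+$ be the piece with gradient $-v^+$. For an index $j<k_0-q$, define
$$o=y_j^++v^+/\ell,\qquad \varphi(z)=\varphi^+(z)-\ip u{z-o},\qquad P=\max(P^+,\varphi).$$
The new piece $\varphi$ has gradient $-v$. Define also
$$y_k=\begin{cases}y_j^++(k-j)v,&k\le j,\\ y_k^+,&k\ge j,\end{cases}\qquad
x_k=\begin{cases}y_j^++\delta+(k-j)v,&k\le j+q,\\ x_k^+,&k\ge j+q.\end{cases}$$
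The two formulas for $x_{j+q}$ agree because $\delta+qv=\delta^++qv^+$. Since $j+q-\tau=j-p+1$, the claim follows once we show that, for sufficiently negative $j$,
\begin{itemize}
\item[(i)] $\nabla F_P(y_k)=-v$ for $k<j$, and $\nabla F_P(x_k)=-v$ for $k\le j-p$;
\item[(ii)] $\nabla F_P(y_k)=\nabla F_{P^+}(y_k^+)$ for $k\ge j$, and $\nabla F_P(x_k)=\nabla F_{P^+}(x_k^+)$ for $k>j-p$.
\end{itemize}
As $j\to-\infty$, the point $y_j^+$ recedes in the direction $-v^+$, in which $\varphi^+$ grows strictly faster than the other pieces of $P^+$. We may therefore assume that $P^+=\varphi^+$ on a ball around $y_j^+$ of any prescribed radius.

For (i), consider $z=y_{j-1}+v/\ell$ and $z=x_{j-p}+v/\ell$. At these points $\ip u{z-o}$ equals $\|u\|^2/\ell-\ip uv$ and $\|u\|^2/\ell-\ip u{pv-\delta}$, respectively. Both numbers are nonpositive by \eqref{move}, so $P=\varphi$ at both points. This remains true as $z$ moves in the direction $-v$, because $\varphi$ has the longest gradient. Now (i) follows from \eqref{moreau}.

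For (ii), note that $\nabla F_{P^+}(x_k)=-v^+=\nabla F_{P^+}(x_k^+)$ for $j-p<k\le j+q$. By \eqref{moreau} and $P\ge P^+$, it suffices to show that $P=P^+$ at the points
$$z=y_k-\nabla F_{P^+}(y_k)/\ell\quad(k\ge j),\qquad z=x_k-\nabla F_{P^+}(x_k)/\ell\quad(k>j-p).$$
This holds if $\ip u{z-o}\ge0$. At the first point of each list, this inner product equals $0$ and $\ip uv-\ip u{pv-\delta}\ge0$, respectively. Up to the index $k_0$, the points advance by $v$ or $v^+$, so the inner product increases. After $k_0$, they lie in a bounded set independent of $j$, whereas $\ip uo\to-\infty$ as $j\to-\infty$. This proves (ii) and the claim.

\textbf{Part 3.} We connect $((1,0),0)$ by finitely many moves to a pair covered by Part 1. Choose a rational $T\in(\frac14,\frac12)$ with $2\kappa T-\frac14(1-2T)>\rho^2$. The first move uses $p=1$, $q=\tau$ and $u=(\omega,\omega)$ with $0<\omega\le\ell/2$. It satisfies \eqref{move} and produces a linearly independent pair, whose Gram matrix $Q_0$ tends to $\mathrm{diag}(1,0)$ as $\omega\to0$.

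From this pair we follow the differential equation
\begin{equation}\label{ode}
\dot v=-u,\qquad\dot\delta=qu,\qquad\text{where $u$ is defined by }\ip uv=1,\ \ip u\delta=p .
\end{equation}
We take $(p,q)=(\lfloor r\rfloor,\lceil r\rceil)$ on $[0,\frac14]$ and the reversed pair on $[\frac14,T]$, where $r=(\tau+1)/2$. In both cases $pq=\kappa$. On each interval, the vector field is smooth on the set of linearly independent pairs. As long as the solution exists, its Gram matrix is
$$Q(t)=Q_0+\begin{pmatrix}-2t&\chi(t)\\ \chi(t)&2\kappa t\end{pmatrix},\qquad \chi(t)=(\lceil r\rceil-\lfloor r\rfloor)\min(t,\tfrac12-t).$$
As $\omega\to0$, $\det Q(t)$ tends to $2\kappa t(1-2t)-\chi(t)^2$, which is positive for $0<t<\frac12$. So for small $\omega$, the matrices $Q(0)$, $Q(\frac14)$ and $Q(T)$ are positive definite. By piecewise linearity, so is $Q(t)$ on all of $[0,T]$. The solution thus stays in a compact set of linearly independent pairs and exists up to time $T$. At that time, the component of $\delta$ orthogonal to $v$ has squared norm $\det Q(T)/\|v(T)\|^2$. As $\omega\to0$, this tends to
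$$2\kappa T-\frac{\chi(T)^2}{1-2T}\ge2\kappa T-\frac{1-2T}4>\rho^2 .$$
Fix $\omega$ so small that the squared norm exceeds $\rho^2$.

Now discretize \eqref{ode} with a step $\nu$ such that $\frac14$ and $T$ are multiples of $\nu$. Each step replaces $(v,\delta)$ by $(v-u,\delta+qu)$, where
$$\ip uv=\nu,\qquad\ip u\delta=\nu(p-\sqrt\nu).$$
This is Euler's method with an extra local error $O(\nu^{3/2})$, so it converges uniformly to the solution as $\nu\to0$. In particular, $\|u\|=O(\nu)$ uniformly over the steps, and \eqref{move} reads $O(\nu^2)/\ell\le\nu^{3/2}\le\nu$. For small $\nu$, every step is therefore a move, and the final pair is good by Part 1. Applying Part 2 backwards shows that $((1,0),0)$ is good.

\textbf{Part 4.} Take the function $P$ and the sequences belonging to $((1,0),0)$, and shift the index so that the third property holds for $k\le0$. For $k\ge0$, the sequences are then the PIAG run with delays $\min(k,\tau)$ and the FBS run from the same point. They satisfy $R=1$ and $\|x_\infty-y_\infty\|>\rho$.

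It remains to enforce A4. Let $\Omega$ be a closed square containing both runs, and set $F=F_P+\frac\ell2\dist^2(\cdot,\Omega)$. This convex function has a $2\ell$-Lipschitz gradient and generates the same two runs. Let $\cX_P$ be the polyhedron of minimizers of $P$, which are also the minimizers of $F_P$. Then $\cX=\cX_P\cap\Omega$, since this set contains $y_\infty$.

Hoffman's bound \cite{Hoffman} states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. It provides $c_1,c_2>0$ such that
$$P-\min P\ge c_1\dist(\cdot,\cX_P),\qquad \dist(\cdot,\cX)\le c_2\big(\dist(\cdot,\cX_P)+\dist(\cdot,\Omega)\big).$$
The first inequality implies $F_P-\min P\ge\min\{\frac\ell2\dist^2(\cdot,\cX_P),\frac{c_1}2\dist(\cdot,\cX_P)\}$. Together with the second, this gives quadratic growth of $F$ on every bounded set. Outside a large bounded set, we have $\dist(\cdot,\Omega)\ge\frac12\dist(\cdot,\cX)$, which gives quadratic growth there as well. Hence A4 holds, and the theorem is proved.

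\end{document}
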